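# How the input limits non-determinism in temporal information maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wennekers and Ay found that maximizing stochastic interaction in a Markov chain with clamped input units yields nearly deterministic automata. Their entropy bound does not depend on the input. We determine how far such bounds can be improved when the input is taken into account. We consider $n$ binary internal units, driven by an arbitrary irreducible aperiodic Markov chain, and evaluate the interaction in a stationary distribution.

For independently updating units and large $n$, the largest internal entropy rate of a local maximizer has order $n\alpha$, where $\alpha$ is the mass of the $2n$ most probable input states. If $\alpha\to0$, it equals $(1+o(1))\,n\beta$ bits, where $\beta$ is the largest density of non-adjacent times at which the input lies in a set of $2n$ states. For general kernels and $n\ge4$ we determine the largest entropy rate within a factor of 40.

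In particular, $k$ input units with uniform stationary distribution force the entropy rates of all local maximizers to zero exactly when $k-2\log_2n\to\infty$ in the first case, and exactly when $k-\log_2n\to\infty$ in the second.

## 1 Introduction

Information maximization has long served to explain structure in neural systems (Linsker, 1988). Its temporal version maximizes *stochastic interaction*, the divergence of a Markov chain from the product of its single unit chains (Ay, 2001). Ay & Wennekers (2003) showed that this favours almost deterministic dynamics.

Wennekers & Ay (2005) clamped some units to a prescribed input process and obtained finite state automata. They proved that a local maximizer with $n$ binary internal units has at most $n+1$ internal successors per occupied state. It therefore generates entropy at most $\ln(n+1)$ per step.

Two questions remain from that work. First, its Section 3.7 asks what influence the input has on the optimized automata, while its bound is the same for all inputs. Second, its proof varies a general kernel with the state distribution held fixed. Its simulations use *parallel* kernels, in which the units update independently, and they keep the distribution stationary. We study the stationary problem for both classes of kernels and ask how much entropy a local maximizer can generate under a given input.

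The closest earlier results concern the size of supports. For divergence from an exponential family they go back to Ay (2002) and Matúš & Ay (2003); see also Rauh (2011) and Alexandr & Hoşten (2023). Ross (1989) bounded the randomization needed in constrained Markov decision processes. Montúfar, Ghazi-Zahedi & Ay (2015) gave sharp bounds under partial observation. Our upper bounds start from Ross's counting of occupation measures and the convexity argument of Ay and Wennekers.

The main contribution is a matching construction for *every* irreducible aperiodic input. For large $n$ it gives the order of the worst-case entropy in both classes. For parallel kernels it also gives the leading constant when the input is spread over many more than $n$ states, and this constant depends on the temporal correlations of the input. We know of no earlier input-dependent bounds for this problem.

Section 2 fixes the setting and introduces three statistics of the input. Section 3 describes the examples. Section 4 states the theorems, and Section 5 discusses them. The longer proofs are in the appendix.

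## 2 Stationary Temporal Infomax with Input

There are $n$ internal units with joint state $z\in\{0,1\}^n$ and $k\ge0$ peripheral units with joint state $a\in\{0,1\}^k$. Throughout, an *input* is an irreducible aperiodic kernel $P$ on $\{0,1\}^k$. We write $\pi$ for its stationary distribution and $(A_t)$ for the stationary input process.

A *system* is a pair $(p,K)$ with

$$K(z',a'|z,a)=K'(z'|z,a)\,P(a'|a),\qquad Kp=p .$$

It is *parallel* if every $K'(\cdot|\omega)$, $\omega=(z,a)$, is a product distribution. Its internal entropy rate is

$$h=\sum_\omega p(\omega)\,H(K'(\cdot|\omega)).$$

Let $x_v$ be the distribution of two consecutive values of the internal unit $v$. By stationarity, $x_v$ is a symmetric $2\times2$ matrix, so it has two free parameters. For such a matrix $Q$ let $\phi(Q)=-\sum Q(b,b')\ln Q(b'|b)$. By equation (16) of Wennekers & Ay (2005), stochastic interaction equals

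$$I=\Phi(x)-h,\qquad \Phi(x)=\sum_{v=1}^n\phi(x_v),\tag{1}$$

plus a constant determined by $P$.

A system is *strongly interacting* if it locally maximizes $I$ among the systems of its class, general or parallel, with the same input. Let $h_n^{\rm gen}(P)$ and $h_n^{\rm par}(P)$ be the suprema of $h$ over the strongly interacting systems of the two classes.

Norms are Euclidean, and $H_2$ is the binary entropy. Let $Q$ be positive, and let $\Delta$ be symmetric with total sum zero and row sums $\Delta(b)$. Then

$$d\phi_Q(\Delta)=-\sum\Delta(b,b')\ln Q(b'|b),\qquad d^2\phi_Q(\Delta)=-\sum\frac{\big(\Delta(b,b')-Q(b'|b)\Delta(b)\big)^2}{Q(b,b')}.\tag{2}$$

If the second derivative vanishes, symmetry gives $Q(1|0)\Delta(0)=-Q(0|1)\Delta(0)$, and hence $\Delta=0$. So $\phi$ is smooth and uniformly concave on compact convex sets of positive matrices.

For a set $S$ of input states, define

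$$\beta(S)=\lim_{N\to\infty}\frac1N\,\mathbb E\max\big\{|J|:\ J\subset\{1\le t\le N:A_t\in S\},\ J\text{ contains no two consecutive times}\big\}.$$

The limit exists by subadditivity. A maximal run of $j$ inputs in $S$ contributes $\lceil j/2\rceil=j-(j-1)+(j-2)-\cdots$ to the maximum. Hence $\pi(S)/2\le\beta(S)\le\pi(S)$, and for a proper subset $S$,

$$\beta(S)=\sum_{i\ge1}(-1)^{i-1}\Pr[A_1,\dots,A_i\in S].\tag{3}$$

Deleting a state $a$ from $S$ lowers $\beta(S)$ by at most $\pi(a)$. The three statistics we need are

$$\alpha_m=\max_{|S|\le m}\pi(S),\qquad \beta_m=\max_{|S|\le m}\beta(S),\qquad W_m=\max\Big\{\sum_a\pi(a)\ln(1+d_a):d_a\in\mathbb N_0,\ \sum_ad_a\le m\Big\}.$$

## 3 Examples of non-deterministic strongly interacting systems

In all constructions, internal states that are not mentioned are sent deterministically to the starting state of the construction.

### 3.1 A criterion for local maximality

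The *factors* of a general kernel are the distributions $K'(\cdot|\omega)$. The factors of a parallel kernel are the single unit distributions that compose them. Opening a new transition with probability $\epsilon$ costs entropy of order $\epsilon\ln(1/\epsilon)$. This leads to the following criterion.

**LEMMA 3.1.** *Suppose that a kernel has a unique stationary distribution and that all $x_v$ are positive. If it locally maximizes $I$ among the kernels of its class whose factors have the same supports, then it is strongly interacting.*

### 3.2 General kernels

Let $n\ge4$, and choose integers $d_a\ge0$ with $\sum_ad_a\le\lfloor n/2\rfloor-1$. Give each $a$ with $d_a>0$ its own group of $d_a+1$ units. This uses at most $n-2$ units. Two further units form a clock that runs through $00,01,11,10$, and any spare units copy one of them.

When the clock shows $00$, all units are silent. If the current input $a$ has a group, one member $j$ is drawn with probability $q_{aj}>0$ and fires during the next two steps. All other group units stay silent.

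Since $P^4$ is irreducible, the stationary distribution is unique. Put $f_{aj}=\pi(a)q_{aj}/4$. Unit $j$ shows each of the pairs $01,11,10$ with probability $f_{aj}$. Its entropy is

$$\chi(f_{aj})-f_{aj}\ln f_{aj}+2f_{aj}\ln2,\qquad \chi(f)=(1-2f)\ln(1-2f)-(1-3f)\ln(1-3f).$$

Also $h=\text{const}-\sum f_{aj}\ln f_{aj}$, so $I=\text{const}+\sum\chi(f_{aj})$. Because $\chi''(f)=4/(1-2f)-9/(1-3f)<0$, the uniform choice in every group is optimal. By Lemma 3.1 this system is strongly interacting, and

$$h=\tfrac14\sum_a\pi(a)\ln(1+d_a).\tag{4}$$

### 3.3 Parallel kernels

For parallel kernels we first design a system with the desired entropy, without regard to optimality. We then turn it into a local maximizer.

Split the internal units into *control units* and *coins*, and write internal states accordingly as $(w,y)$. A *skeleton* with *tossing set* $S$ and *margin* $\zeta$ is a parallel kernel with a distinguished internal state $s$, the *hub*. All coins are silent at the hub, and the following conditions hold.

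- **(S1)** From $(s,a)$ with $a\in S$, the interior moves to $(w_a,y)$ with $y$ uniformly random. The successor of $(w_a,y)$ does not depend on $y$ and has silent coins. The words $w_a$ are distinct, and in states reachable from $s$ they occur in no other way.
- **(S2)** All other internal transitions are deterministic. Outside the hub they ignore the input and eventually lead to the hub. At most $3n$ control words are reachable from $s$.
- **(S3)** The stationary distribution $p$ is unique, and $f_a:=p(s,a)\ge\pi(a)/n$ for $a\in S$.
- **(S4)** All entries of all $x_v$ are at least $\zeta$. The coins have a common matrix $x_v$, with $x_v(0,0)\ge0.95$.

We call $f=\sum_{a\in S}f_a$ the *tossing rate*.

**PROPOSITION 3.2.** *For all $\varepsilon,\zeta\in(0,1/10)$ there are $\theta\in(0,\varepsilon)$, $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$. Suppose that the input $P$ admits a skeleton with margin $\zeta$, with $\lceil\theta n\rceil$ control units, with $1\le|S|\le(2-4\varepsilon)n$, and with $f\le\delta$. Then*

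$$h_n^{\rm par}(P)\ge(1-3\varepsilon)\,f\,n\ln2 .$$

The idea is to let an exponentially rare outcome of each toss start an exponentially long deterministic loop. A small change in the coin biases then changes the time spent in the loop appreciably, and the concavity of $\Phi$ resists this change. One loop holds all the coins of a toss in place. The loop is left only when the input has returned to the value it had at the toss, so the input process seen from the hub is undisturbed.

### 3.4 Two skeletons

**A clocked skeleton.** Let $\ell=2^j\ge256$. Take a cyclic binary word of length $\ell$ that contains every word of length $j$ exactly once (de Bruijn, 1946). Control unit $i$ plays this word shifted by $i\bmod j$. If there are at least $j$ control units, they determine the phase modulo $\ell$. Each of them has uniform pair frequencies.

The coins repeat the word $0^{126}11$, and the hub is phase 0. If the input at the hub is $a\in S$, we replace the state at phase 1 by $(w_a,y)$, where $w_a$ is a new control word and $y$ is uniform.

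Since $P^\ell$ is irreducible, the stationary distribution is unique, and $f_a=\pi(a)/\ell$. The replacement affects two of the $\ell$ pairs of each unit, and for coins these were $00$. So for $|S|\le n$ and $n\ge\ell$, with enough control units, we obtain a skeleton with margin $1/128$ and

$$f=\pi(S)/\ell.\tag{5}$$

**A waiting skeleton.** The clock misses most occurrences of $S$. If the input is widely spread, the interior can instead wait at the hub and catch nearly as many as possible.

**LEMMA 3.3.** *Let $0<\theta<\varepsilon\le1/200$, and let $n$ be sufficiently large. Every input with $\alpha_{2n}\le\varepsilon/2$ admits a skeleton with margin $\varepsilon/8$, with $\lceil\theta n\rceil$ control units, with $|S|\le(2-4\varepsilon)n$, and with*

$$(1-56\varepsilon)\,\beta_{2n}\le f\le\alpha_{2n}.$$

## 4 Analytical Results

### 4.1 Counting branching states

Call $\omega\in\operatorname{supp}p$ *branching* if $K'(\cdot|\omega)$ is not a point mass. The next lemma adapts the arguments of Ross (1989) and Wennekers & Ay (2005) to the present setting.

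**LEMMA 4.1.** *A strongly interacting parallel system has at most $2n$ branching states. A strongly interacting general system satisfies*

$$\sum_{\omega\in\operatorname{supp}p}\big(|\operatorname{supp}K'(\cdot|\omega)|-1\big)\le2n .$$

A global state includes the current input, and $p(z,a)\le\pi(a)$. The input therefore limits how often branching can occur.

### 4.2 Theorems

All constants below are independent of the input and of the number of peripheral units.

**THEOREM 4.2.** *For $n\ge4$ and every irreducible aperiodic input $P$,*

$$\tfrac1{40}W_{2n}\le h_n^{\rm gen}(P)\le W_{2n}.$$

**THEOREM 4.3.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and every irreducible aperiodic input $P$,*

$$c\,n\,\alpha_{2n}\le h_n^{\rm par}(P)\le n\,\alpha_{2n}\ln2 .$$

In both classes, the order of magnitude depends on the input only through its stationary distribution. The leading constant also depends on its dynamics, as the main theorem shows.

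**THEOREM 4.4.** *For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, for $n\ge n_0$ and every irreducible aperiodic input $P$,*

$$h_n^{\rm par}(P)\le(1+\varepsilon)\,n\,\beta_{2n}\ln2 .$$

*If in addition $\alpha_{2n}\le\delta$, then*

$$h_n^{\rm par}(P)\ge(1-\varepsilon)\,n\,\beta_{2n}\ln2 .$$

**COROLLARY 4.5.** *Let $n\to\infty$, with irreducible aperiodic inputs on $k=k(n)$ units whose stationary distributions are uniform. Then*

$$h_n^{\rm gen}=\Theta\big(\ln(1+n2^{-k})\big),\qquad h_n^{\rm par}=\Theta\big(\min\{n,\ n^22^{-k}\}\big).$$

*Thus $h_n^{\rm gen}\to0$ if and only if $k-\log_2n\to\infty$, and $h_n^{\rm par}\to0$ if and only if $k-2\log_2n\to\infty$.*

*Suppose further that $2^k/n\to\infty$, and that the input keeps its state with probability $\eta\in[0,1)$ and is otherwise redrawn uniformly. Then*

$$h_n^{\rm par}=(1+o(1))\,\frac{2n^2\ln2}{(1+\eta)\,2^k}.$$

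The case $\eta=0$ is the type of periphery in Figure 2 of Wennekers & Ay (2005). The case of $\eta$ near 1 is their perturbed identity kernel. Slowing down a widely spread input in this way asymptotically halves the worst-case entropy.

## 5 Summary and Discussion

For stationary systems with many binary units and an irreducible aperiodic input, we have determined the best possible entropy bound up to a constant factor. For parallel kernels and widely spread inputs we have determined it asymptotically.

Wennekers & Ay (2005) observed that the coarse structure of their small optimized automata depends little on the periphery. In large systems the worst case depends on it strongly. For parallel kernels and uniformly distributed inputs, a bound of order $\ln n$, as in their Corollary 4.3, holds precisely when $2^k=\Omega(n^2/\ln n)$. With smaller input spaces it fails, and with much larger ones it is far from tight. This does not contradict their theorem, which concerns general kernels without the stationarity constraint.

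The results concern local maxima. For $n\ge2$, a four-step clock with all other units copying it attains $I=n\ln2$, so global maximizers have $h=0$. Our parallel examples contain exponentially long loops, and we make no claim that a random search is likely to find them. We also do not determine the leading constant for general kernels, or for parallel kernels when $\alpha_{2n}$ stays bounded away from zero.

## A Proofs

**PROOF OF LEMMA 3.1.** Let $q^*$ be the given family of factors, and let $\Sigma$ be the support of its stationary distribution. The linear system $Kp=p$, $\sum p=1$ has full column rank at $q^*$. Near $q^*$, the stationary distribution is therefore unique and Lipschitz in the factors. Since all $x_v$ are positive, $\Phi(x)$ is Lipschitz as well.

For $q$ near $q^*$, condition every factor at a state of $\Sigma$ on the support it has in $q^*$. Call the result $\hat q$, and let $\epsilon$ be the largest mass removed. Under $\hat q$ the set $\Sigma$ is closed and carries the stationary distribution. Factors outside $\Sigma$ are then irrelevant, so $I(\hat q)\le I(q^*)$ by hypothesis.

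A factor that lost mass $\epsilon'$ had entropy at least $H_2(\epsilon')+(1-\epsilon')\hat H$, where $\hat H$ is its entropy after conditioning. The stationary probabilities on $\Sigma$ are bounded below near $q^*$. Hence there are $c,C>0$ with

$$I(q)\le I(\hat q)+C\epsilon-cH_2(\epsilon).$$

For small $\epsilon$ the right side is at most $I(q^*)$. □

**PROOF OF PROPOSITION 3.2.** We choose $\theta$ small in terms of $\varepsilon$ and $\zeta$, then $\delta$ small, and then $n_0$ large. A quantity is *negligible* if, for large $n$, it is bounded in absolute value by $e^{-cn}$, where $c>0$ depends only on $\varepsilon,\zeta,\theta$. All estimates are uniform in the input and the skeleton.

Let $r=n-\lceil\theta n\rceil$ be the number of coins, let $m=|S|$, and let $x^{(0)}$ be the array of pair distributions of the skeleton.

*Step 1: A rare outcome.* Put $j=\lfloor(1-\theta)r/2\rfloor$ and

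$$Y=\{y\in\{0,1\}^r:\ y\text{ has }j\text{ or }r+1-j\text{ ones}\},\qquad \rho=2^{-r}|Y|.$$

By Stirling's formula, $-\frac1r\ln\rho\to\ln2-H_2((1-\theta)/2)$, and this limit lies in $(0,\theta^2)$. So $\rho$ is negligible and $\rho\ge e^{-\theta^2n}$.

Let $y$ be uniform on $Y$, and put $\sigma_v=2y_v-1$. The two layers of $Y$ have sizes in the ratio $(r+1-j):j$, so their probabilities tend to $(1+\theta)/2$ and $(1-\theta)/2$. On them, the average of the $\sigma_v$ tends to $-\theta$ and $\theta$, respectively. By exchangeability,

$$\theta_1:=-\mathbb E\sigma_1\to\theta^2,\qquad\theta_2:=\mathbb E\sigma_1\sigma_2\to\theta^2 .$$

Now let coin $v$ fire independently with probability $(1+\mu_v)/2$, where $\|\mu\|\le n^{-2}$. Write $H(\mu)$ for the entropy of this toss and $\rho\,u(\mu)$ for the probability of $Y$. Put $M=\sum_v\mu_v$. Then $u(\mu)=\mathbb E\prod_v(1+\mu_v\sigma_v)$ and $(\sum_v|\mu_v|)^3\le n^{-1/2}\|\mu\|^2$. Therefore

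$$u-1=-\theta_1M+\tfrac{\theta_2}2\big(M^2-\|\mu\|^2\big)+o(1)\|\mu\|^2,\qquad (u-1)^2=\theta_1^2M^2+o(1)\|\mu\|^2,\tag{6}$$

where $o(1)\to0$ uniformly as $n\to\infty$.

For $2.8\le g\le2\ln(3/\zeta)$ define

$$G(\mu)=\tfrac g2M+r\ln2-H(\mu),\qquad b_1=\frac g{2\theta_1},\qquad b_2=\frac{g\theta_2}{4\theta_1^3}.$$

Since $r\ln2-H(\mu)=(\frac12+o(1))\|\mu\|^2$, equation (6) gives

$$G(\mu)=-b_1(u-1)+b_2(u-1)^2-R(\mu),\qquad R(\mu)=\big(\tfrac g4-\tfrac12+o(1)\big)\|\mu\|^2.\tag{7}$$

Here $g/4-1/2\ge1/5$, and $b_1,b_2$ are bounded in terms of $\zeta$ and $\theta$.

*Step 2: Inserting the loops.* For $a\in S$ choose an integer $L_a$ such that $\tau_a:=f_a\rho L_a/\pi(a)$ lies between

$$\frac\varepsilon4\Big(\sqrt{\frac{f_a}{mf}}+\frac1m\Big)$$

and twice this number. This is possible because $f_a\le\pi(a)$ and $\rho$ is negligible. By Cauchy–Schwarz and $m\le2n$,

$$\tau:=\sum_a\tau_a\le\varepsilon,\qquad\tau_a\ge\frac\varepsilon{8n},\qquad\frac{f_a}{\tau_a}\le\frac{f_a}{\tau_a^2}\le\frac{32\,\delta n}{\varepsilon^2}.\tag{8}$$

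Moreover, $1/L_a$ is negligible, and $L_a\le n/\rho$ by (S3).

We have $3n+2n^2e^{\theta^2n}\le2^{\theta n}$. So we can introduce states $\gamma_a(i)$, for $a\in S$ and $i\in\mathbb Z/L_a$, with distinct new control words. Their coins are silent for $i=0,1,2$. The other coin values will be chosen in Step 3. We modify the skeleton as follows.

- At $(s,a)$, $a\in S$, toss the coins with a bias $\mu_a$, where $\|\mu_a\|\le n^{-2}$.
- From $(w_a,y)$ with $y\in Y$, go to $\gamma_a(2)$.
- From $\gamma_a(0)$ on input $a$, go to $(w_a,0)$. Note that $0\notin Y$.
- In all other cases, go from $\gamma_a(i)$ to $\gamma_a(i+1)$.

Suppose that a toss at time 0 on input $a$ falls in $Y$. The loop is left at time $JL_a$, where $J$ is the first return time to $a$ of the irreducible chain $P^{L_a}$. The mean return time of a state in a finite irreducible chain is the reciprocal of its stationary probability (Kac, 1947). Thus $\mathbb EJ=1/\pi(a)$.

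At time $JL_a$ the input is $a$ again. By the strong Markov property, the inputs at successive visits to the hub form the same Markov chain as in the skeleton. The new stationary distribution is therefore unique. It is proportional to the expected occupation between two visits to the hub, with the starting states $(s,a)$ weighted as in the skeleton.

Compared with the skeleton's path for the same $y$, the loop adds $JL_a$ steps. It adds the pair counts of $J$ laps, in one of which $\gamma_a(1)$ is replaced by $(w_a,0)$. Let $x^{(a)}$ be the expected added pair counts divided by the expected added time. This array of pair distributions depends neither on $y$ nor on the biases. Its control components are already fixed. Its coin components are the pair frequencies of the cyclic words that the coins play on the loop.

Around a toss, a coin shows $0,y_v,0$. Changing $y_v$ from 0 to 1 changes its pair counts by

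$$D=\begin{pmatrix}-2&1\\1&0\end{pmatrix}.$$

Let $\mu_a\otimes D$ be the array with entry $\mu_{a,v}D$ at coin $v$ and zero at the control units. With $u_a=u(\mu_a)$ and $T=1+\sum_a\tau_au_a$, we obtain the exact formulas

$$Tx=x^{(0)}+\tfrac12\sum_af_a\,\mu_a\otimes D+\sum_a\tau_au_a\,x^{(a)},\qquad Th=\sum_af_aH(\mu_a).\tag{9}$$

Since $u_a=1+o(1)$, we have $1\le T\le2$, and all entries of $x$ are at least $\zeta/3$.

*Step 3: Tuning the loops.* Let $\bar x,\bar h,\bar I$ be the values when all biases vanish, and let $\lambda=d\Phi_{\bar x}$. We first prescribe real target values for the coin components of $x^{(a)}$, and then round them.

In the plane of symmetric matrices with sum zero, let $D'$ be a unit vector orthogonal to $D$. Let $\psi_1,\dots,\psi_{r-1}$ be the non-constant vectors of the discrete cosine basis of $\mathbb R^r$, scaled to squared norm $r$. They are orthogonal, sum to zero, and have entries of modulus at most $\sqrt2$.

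Since $m\le2(r-1)$, we can choose distinct arrays $\xi_a$, $a\in S$, among the $\psi_i\otimes D/\|D\|$ and the $\psi_i\otimes D'$. Put $\bar\xi=\sum_a\tau_a\xi_a/\tau$. For $\kappa\in[-\zeta/10,\zeta/10]^S$ and each coin $v$, prescribe

$$x^{(a)}_v=x^{(0)}_v+\theta\,(\xi_{a,v}-\bar\xi_v+D')+\kappa_aD .$$

For $\theta\le\zeta/20$ each entry moves by at most $\zeta/2$, so these are pair distributions.

By (9), all coins have the same $\bar x_v=Q$, with $Q(0,0)\ge0.9$. Hence $Q(1|0)\le1/19$, and by (2),

$$g:=d\phi_Q(D)=\ln\frac{Q(0|0)^2}{Q(1|0)\,Q(0|1)}\ge\ln\frac{18^2}{19}>2.8 .$$

Also $g\le2\ln(3/\zeta)$. We use this $g$ in Step 1. With $\bar\kappa=\sum_a\tau_a\kappa_a/(1+\tau)$, we have at every coin

$$x^{(a)}_v-\bar x_v=\theta(\xi_{a,v}-\bar\xi_v)+\frac\theta{1+\tau}D'+(\kappa_a-\bar\kappa)D.\tag{10}$$

We claim that $\kappa$ can be chosen so that

$$\lambda(x^{(a)}-\bar x)+\bar h=b_1f_a/\tau_a\qquad(a\in S).\tag{11}$$

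By (10), $\lambda(x^{(a)}-\bar x)=rg(\kappa_a-\bar\kappa)+\Gamma_a$. The term $\Gamma_a$ collects the control units and the terms with a factor $\theta$, so $|\Gamma_a|\le C(\zeta)\theta n$. Thus (11) reads

$$\kappa_a=\bar\kappa+\frac{b_1f_a/\tau_a-\bar h-\Gamma_a}{rg}.$$

The right side is continuous in $\kappa$, and $|\bar\kappa|\le\zeta/20$. By (8) and $\bar h\le\delta n$, the fraction has modulus at most $\zeta/20$ if first $\theta$ and then $\delta$ is small. Brouwer's fixed point theorem gives a solution.

The three terms of (10), viewed as arrays over the coins, lie in mutually orthogonal subspaces. For $\Delta\in\mathbb R^S$ with sum $\Delta_+$, it follows that

$$\Big\|\sum_a\Delta_a(x^{(a)}-\bar x)\Big\|^2\ge\theta^2r\Big[\sum_a\Big(\Delta_a-\Delta_+\frac{\tau_a}\tau\Big)^2+\frac{\Delta_+^2}4\Big]\ge\frac{\theta^2r}8\|\Delta\|^2.\tag{12}$$

Every pair distribution is approximated within $O(1/L_a)$ by a cyclic word $0^i1^{i'}(01)^{i''}$ of length $L_a$ with $i\ge3$. Let the coins play such words on the loops. From now on, $x^{(a)},\bar x,\bar I,\lambda$ refer to this actual system, while $g,b_1,b_2$ keep their values.

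The rounding errors are negligible. So (11) holds up to a negligible error, and so does $d\phi_{\bar x_v}(D)=g$ for each coin. The final bound in (12) holds with 16 in place of 8.

*Step 4: The loop weights are held in place.* Let $\hat\mu=(\hat\mu_a)$ maximize $I$ over the product of the closed balls $\|\mu_a\|\le n^{-2}$. For any point of this set, put

$$\Delta_a=\tau_a(u_a-1),\qquad U=\sum_a\Delta_a(x^{(a)}-\bar x),\qquad V=\tfrac12\sum_af_a\,\mu_a\otimes D .$$

By (9),

$$T(x-\bar x)=U+V,\qquad T(h-\bar h)=\sum_af_a\big(H(\mu_a)-r\ln2\big)-\bar h\sum_a\Delta_a .$$

Uniform concavity gives $c_1=c_1(\zeta)>0$ with $\Phi(x)\le\Phi(\bar x)+\lambda(x-\bar x)-4c_1\|x-\bar x\|^2$. Also $4T\|x-\bar x\|^2\ge2\|U+V\|^2\ge\|U\|^2-2\|V\|^2$. Hence, up to a negligible error,

$$T(I-\bar I)\le\sum_af_aG(\mu_a)+\sum_a\Delta_a\big[\lambda(x^{(a)}-\bar x)+\bar h\big]-c_1\|U\|^2+2c_1\|V\|^2 .$$

By (7) and (11), the terms linear in $u_a-1$ cancel up to a negligible error. Cauchy–Schwarz gives $\|V\|^2\le\frac32\delta\sum_af_a\|\mu_a\|^2$. Using (8), (12) and $R(\mu)\ge\|\mu\|^2/6$, we obtain

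$$T(I-\bar I)\le-\Big(\frac{c_1\theta^2r}{16}-\frac{32\,b_2\delta n}{\varepsilon^2}\Big)\|\Delta\|^2-\Big(\frac16-3c_1\delta\Big)\sum_af_a\|\mu_a\|^2+\text{negligible}.$$

For small $\delta$ and large $n$, both expressions in parentheses exceed $1/12$. At $\hat\mu$ the left side is non-negative. So at $\hat\mu$ the quantities $\Delta$, $U$ and $V$ are negligible. By (8) and (9), so are $x-\bar x$ and every $u_a-1$.

*Step 5: The maximum is interior.* The rates $f_a$ may be arbitrarily small, so Step 4 alone does not control the individual biases. Suppose that $\|\hat\mu_a\|=n^{-2}$ for some $a$.

Consider the two constant vectors of norm $n^{-2}/2$. By (6), the values of $u-1$ at these vectors have opposite signs and modulus of order $n^{-3/2}$. Since $u(\hat\mu_a)-1$ is negligible, some $\mu'$ between them satisfies $u(\mu')=u(\hat\mu_a)$.

Replace $\hat\mu_a$ by $\mu'$. By (9), this leaves $T$ unchanged and changes $x$ by exactly $\frac{f_a}{2T}(\mu'-\hat\mu_a)\otimes D$. Expand $\Phi$ at $x(\hat\mu)$, where its derivative differs negligibly from $\lambda$. The change in $I$ is

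$$\frac{f_a}T\Big[G(\mu')-G(\hat\mu_a)+\text{negligible}+O_\zeta(f_an^{-4})\Big].$$

By (7), $G(\mu')-G(\hat\mu_a)=R(\hat\mu_a)-R(\mu')\ge n^{-4}/8$. Since $f_a\le\delta$, the change is positive for small $\delta$ and large $n$. This contradicts maximality.

So $\hat\mu$ is an interior maximum, and Lemma 3.1 shows that the system is strongly interacting. By (9), its entropy rate is

$$h=(1+o(1))\frac{f\,r\ln2}{1+\tau}\ge(1-3\varepsilon)\,f\,n\ln2 .\qquad\square$$

**PROOF OF LEMMA 3.3.** Let $S_0$ attain $\beta_{2n}$. Delete its least probable elements until at most $(2-4\varepsilon)n$ remain, and call the result $S_1$. For large $n$ this removes mass at most $3\varepsilon\pi(S_0)$.

Every input state has mass at most $\varepsilon/2$, and so does $S_1$. The complement of $S_1$ therefore contains at least $1/(4\varepsilon)$ disjoint sets with masses in $[\varepsilon,2\varepsilon]$. By averaging, one of them, $F$, satisfies

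$$\Pr\big[A_0\in S_1\text{ and }\{A_{-1},A_{-2},A_{-3}\}\cap F\ne\emptyset\big]\le12\varepsilon\,\pi(S_1).\tag{13}$$

Let the hub be the all-silent state, with the following transitions.

- On input $a\in S_1$, go to $(w_a,y)$ with $y$ uniform, and then back to the hub.
- On an input in $F$, make a four-step tour back to the hub. Counting from the hub, one control unit plays $0011$ and all other units play $0110$.
- On any other input, stay at the hub.

The words $w_a$ are distinct and differ from the control words of the hub and the tour. Three consecutive inputs outside $S_1\cup F$ bring every internal state to the hub. Such a triple has positive probability, because $3\pi(S_1\cup F)<1$. So some global state is reachable from all others, and the stationary distribution $p$ is unique.

A maximal run of $j$ inputs in $S_1$ produces $\lceil j/2\rceil$ tosses if the interior is at the hub when the run starts. This is the case unless one of the three preceding inputs lies in $F$. In that event the delay is at most three steps, and at most two tosses are lost. By (13),

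$$\sum_{a\in S_1}p(s,a)\ge\beta(S_1)-24\varepsilon\,\pi(S_1).$$

Let $S=\{a\in S_1:p(s,a)\ge\pi(a)/n\}$. For $a\in S_1\setminus S$, replace the toss by $y=0$. This does not change any $p(s,a)$. For $n\ge1/\varepsilon$ we get

$$\alpha_{2n}\ge f\ge\beta(S_0)-28\varepsilon\,\pi(S_0)\ge(1-56\varepsilon)\beta_{2n}.$$

It remains to check (S4). Let $f'\le2\varepsilon$ be the rate of tours. An input in $F$ either starts a tour, occurs during one, or occurs in a state $(w_a,y)$. Hence $\pi(F)\le4f'+\pi(S_1)$, so $f'\ge\varepsilon/8$. In a tour every unit shows each pair once, which gives the margin. The coins are exchangeable and have $x_v(0,0)\ge1-3f'-2\pi(S_1)\ge1-7\varepsilon\ge0.95$. □

**PROOF OF LEMMA 4.1.** The set $\Sigma=\operatorname{supp}p$ is a union of closed communicating classes, say $c$ of them. For $\omega\in\Sigma$, write $K'(\cdot|\omega)$ as a mixture of *options* with positive weights $q(\omega,j)$.

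For a general kernel, the options are the point masses on the successors. For a parallel kernel, a non-branching state has one option. A branching state has two, obtained by fixing one of its random units to 0 or to 1. In both cases the options have disjoint supports, and changing their weights preserves the class of the kernel.

Let the total number of options be $|\Sigma|+d$. We must show $d\le2n$. Consider the variables $\varrho(\omega,j)=p(\omega)q(\omega,j)$. Stationarity is a system of linear equations in $\varrho$ of rank at most $|\Sigma|-c$. Normalization adds one linear equation, and fixing $x$ adds at most $2n$. All solutions near $\varrho$ define nearby systems, and the solution space has dimension at least $d+c-1-2n$.

The directions that preserve all weights $q$ correspond to invariant signed measures on $\Sigma$ of total mass zero. They form a space of dimension $c-1$. If $d>2n$, there is therefore a direction $\Delta$ that fixes $x$ and changes some weight. Along it,

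$$h''=-\sum_{\omega,j}\frac{\big(\Delta(\omega,j)-q(\omega,j)\sum_i\Delta(\omega,i)\big)^2}{\varrho(\omega,j)}<0 .$$

By (1), $I''>0$ in this direction, which contradicts local maximality. □

**PROOF OF THEOREM 4.2.** For a strongly interacting system, let $1+d_a$ be the largest number of internal successors of an occupied state with input $a$. Lemma 4.1 gives $\sum_ad_a\le2n$. Hence $h\le\sum_a\pi(a)\ln(1+d_a)\le W_{2n}$.

For the lower bound, $W_m$ is the sum of the $m$ largest among the numbers $\pi(a)\ln(1+1/j)$, where $a$ is an input state and $j\ge1$. So $W_m\ge\frac m{2n}W_{2n}$ for $m\le2n$. Take $m=\lfloor n/2\rfloor-1\ge n/5$ and apply (4). □

**PROOF OF THEOREM 4.3.** By Lemma 4.1, the branching states involve at most $2n$ input states. They have total probability at most $\alpha_{2n}$, and each generates entropy at most $n\ln2$.

For the lower bound, take $\theta$ and $\delta$ from Proposition 3.2 with $\varepsilon=1/20$ and $\zeta=1/128$. Fix a power of two $\ell\ge\max\{256,1/\delta\}$. Let $S$ attain $\alpha_n$, so that $\pi(S)\ge\alpha_{2n}/2$. For large $n$, the clocked skeleton satisfies the hypotheses of the proposition. By (5), $h_n^{\rm par}(P)\ge0.85\,n\,\alpha_{2n}\ln2/(2\ell)$. □

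**PROOF OF THEOREM 4.4.** Let $0<\varepsilon'\le1/200$. For the lower bound, take $\theta$ and $\delta'$ from Proposition 3.2 with parameters $\varepsilon'$ and $\zeta=\varepsilon'/8$. If $\alpha_{2n}\le\min\{\delta',\varepsilon'/2\}$ and $n$ is large, Lemma 3.3 and the proposition give

$$h_n^{\rm par}(P)\ge(1-3\varepsilon')(1-56\varepsilon')\,n\,\beta_{2n}\ln2 .$$

For the upper bound, let $B$ be the set of branching states of a strongly interacting parallel system, and let $S$ be the set of their inputs. Both have at most $2n$ elements. Let $B^+\subset B$ consist of the states that generate entropy at least $\varepsilon'n\ln2$.

At a state of $B^+$, let $q_v$ be the firing probabilities, and let $\bar q$ be the average of $\min\{q_v,1-q_v\}$. By concavity, $H_2(\bar q)\ge\varepsilon'\ln2$, so $\bar q$ is bounded below in terms of $\varepsilon'$. Every internal successor has probability at most $e^{-n\bar q}$. For large $n$, the next state therefore lies in $B$ with probability at most $2ne^{-n\bar q}\le\varepsilon'$.

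Consider the times at which the present state lies in $B^+$ and the next one lies outside $B$. No two of them are consecutive, and at each of them the input lies in $S$. Hence $(1-\varepsilon')\,p(B^+)\le\beta(S)$. Together with $p(B)\le\pi(S)\le2\beta(S)$, this gives

$$h\le\Big(\frac1{1-\varepsilon'}+2\varepsilon'\Big)\,n\,\beta_{2n}\ln2 .$$

Both assertions follow by taking $\varepsilon'$ small. □

**PROOF OF COROLLARY 4.5.** For uniform $\pi$ we have $\alpha_{2n}=\min\{1,2n2^{-k}\}$. Jensen's inequality gives $W_{2n}\le\ln(1+2n2^{-k})$. Distributing the $d_a$ as evenly as possible gives $W_{2n}\ge\ln(1+n2^{-k})$. The orders of magnitude follow from Theorems 4.2 and 4.3.

For the last input, let $S$ have mass $\alpha<1$. From every state of $S$, the input stays in $S$ with probability $\eta+(1-\eta)\alpha$. By (3),

$$\beta(S)=\frac{\alpha}{1+\eta+(1-\eta)\alpha},$$

which increases with $\alpha$. Put $\alpha=2n2^{-k}\to0$ and apply Theorem 4.4. □
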